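# On the detection of individual level principal stratum direct, pure direct, and pleiotropic effects under unknown interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaidi and VanderWeele showed that a violated instrumental inequality in a randomized trial reveals individuals whose outcome responds to treatment while their mediator does not. Their theorem concerns exact population probabilities and assumes that no individual's treatment affects anyone else. We relax both requirements. Suppose that, at each assignment, the average individual has at most $s$ others whose treatment, if switched, would change her response type. We show that one trial of $N$ individuals then bounds the direct effects simultaneously at all values of an arbitrary mediator. Up to absolute constants, the worst case error probability is a binomial tail with $N/(s+1)$ trials. No design or test achieves a larger effective sample size.

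**Keywords** — direct effects, interference, mediation, pleiotropy, principal stratum, randomization inference.

## 1 Introduction

### 1.1 Individual Level Direct Effects and Interference

An individual has a principal stratum direct effect if treatment changes her outcome and leaves her mediator unchanged (Frangakis and Rubin, 2002). She then also has a pure direct effect (Robins and Greenland, 1992). Theorem 1 of Zaidi and VanderWeele (2019) states that such individuals exist in a randomized trial whenever

$$P(Y=y,M=m\mid X=1)+P(Y=1-y,M=m\mid X=0)-1 \tag{1}$$

is positive, that is, whenever an instrumental inequality of Pearl (1995) fails. Their Corollary 4 uses (1) to bound the proportion of these individuals.

The argument needs one assumption that randomization cannot supply. Counterfactuals are indexed by the individual's own treatment, which excludes interference. In trials of vaccines, information or job assistance, this is often untenable. It also matters: with unrestricted interference, the sample version of (1) can equal one with probability one half, in an arbitrarily large trial in which nobody has a direct effect.

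This paper makes two contributions. First, we prove a finite sample form of the theorem under interference of unknown structure. It gives lower confidence limits for the number of individuals with a direct effect in the trial that was actually run. The mediator is arbitrary, and no correction for its number of values is needed. Second, we prove a converse. The error probability is sharp up to absolute constants, and no other design or test improves the detection boundary or the error exponent.

## 2 Quantification of individual level direct effects under interference

### 2.1 Notation and assumptions

The population is $\Omega=\{1,\dots,N\}$. Under assignment $x\in\{0,1\}^N$, individual $i$ has outcome $Y_i(x)\in\{0,1\}$ and mediator $M_i(x)$, which lies in an arbitrary set $\mathcal M$. These counterfactuals are fixed. We observe the random assignment $X$ and the pairs $(Y_i(X),M_i(X))$. We say that $X$ is *randomized by fair coins* if it is uniform on $\{0,1\}^N$.

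Let $Y_{i,z}(x)$ and $M_{i,z}(x)$ be the counterfactuals when the $i$th coordinate of $x$ is replaced by $z$. The *response type* of $i$ at $x$ is

$$\tau_i(x)=\big(Y_{i,1}(x),Y_{i,0}(x),M_{i,1}(x),M_{i,0}(x)\big).$$

Let $\pi_{y,m}(x)$ be the proportion of individuals of type $(y,1-y,m,m)$ at $x$. For each of them, switching her own treatment alone changes her outcome and leaves her mediator at $m$. The unstandardized principal stratum direct effect is

$$\delta_{y,m}(x)=\pi_{y,m}(x)-\pi_{1-y,m}(x).$$

Throughout, "direct" means not through the individual's own mediator.

Write $x^j$ for $x$ with its $j$th coordinate switched. An ordered pair $(j,i)$, $j\ne i$, is *pivotal at $x$* if $\tau_i(x^j)\ne\tau_i(x)$. The population has *pivotal degree at most $s$* if at most $Ns$ pairs are pivotal at each $x$. These pairs are unknown and may vary with $x$. No interference is the case $s=0$, and every population satisfies the condition with $s=N-1$. Put

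$$n=N/(s+1).$$

Let $R_{y,m}$ be the number of treated individuals observed at $(y,m)$ plus the number of controls observed at $(1-y,m)$. Define

$$\hat\theta_{y,m}=2R_{y,m}/N-1 .$$

Under fair coins, its expectation is (1) for a uniformly chosen individual.

Finally, let $\bar\Phi$ be the standard normal upper tail and $z_+=\max(z,0)$. For $0<t\le1$, with $0\log 0=0$, put

$$I(t)=\frac{1+t}{2}\log(1+t)+\frac{1-t}{2}\log(1-t),\qquad b_n(t)=\frac{e^{-nI(t)}}{1+t\sqrt{n(1-t)}},$$

$$\beta_n(t)=\min\Big\{e^{-nI(t)},\ \tfrac{2e^3}{9}\,\bar\Phi(t\sqrt n),\ 11\,b_n(t)\Big\}.$$

Note that $I(t)\ge t^2/2$. The Appendix contains the proofs.

### 2.2 Detection of direct effects under randomization

**Theorem 1.** *Let $X$ be randomized by fair coins and let the pivotal degree be at most $s$. Then $E\hat\theta_{y,m}\le E\delta_{y,m}(X)$ for all $y$ and $m$. Moreover, the largest overstatement*

$$\Gamma=\max_{y\in\{0,1\},\,m\in\mathcal M}\big(\hat\theta_{y,m}-\delta_{y,m}(X)\big)_+$$

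*is at most one and satisfies*

$$E\cosh(\lambda n\Gamma)\le(\cosh\lambda)^n\qquad(\lambda\in\mathbb R), \tag{2}$$

$$P(\Gamma\ge t)\le2\beta_n(t)\qquad(0<t\le1). \tag{3}$$

For the next result, assume composition: setting an individual's mediator to the value it would have taken anyway does not alter her outcome.

**Corollary 2.** *Under the conditions of Theorem 1, the following holds with probability at least $1-2\beta_n(t)$. For every $(y,m)$ with $\hat\theta_{y,m}\ge t$, there is a non-empty subpopulation of more than $N(\hat\theta_{y,m}-t)$ individuals whose total, pure direct, total direct and principal stratum direct effects equal $2y-1$, and whose pure and total indirect effects vanish. Each effect is evaluated with everyone else's treatment held at its realized value.*

When $s=0$, $\delta_{y,m}$ is constant. The first assertion of Theorem 1 then gives Theorem 1 of Zaidi and VanderWeele (2019) and the unstandardized bound in their Corollary 4. The new content is (2) and (3).

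Later work has sharpened the population level theory. Kwon and Roth (2024) give sharp testable implications of full mediation, and sharp bounds on the fraction affected, for mediators with finite support. Song et al. (2024) characterize the categorical instrumental variable model with any number of arms and obtain finite sample inference under multinomial sampling. Wang et al. (2017) show that the four binary inequalities may each be tested at level $\alpha/2$. These three papers assume no interference. The factor two in (3) parallels that of Wang et al., but here it covers arbitrarily many mediator values and interfering individuals. Kaido and Ponomarev (2025) derive population level implications of exclusion restrictions in a framework that also accommodates interference.

The target $\delta_{y,m}(X)$ is assignment-conditional in the sense of Halloran and Struchiner (1995) and Sävje et al. (2021). The latter estimate an expected average effect at rate $(d_{\rm avg}/N)^{1/2}$, where $d_{\rm avg}$ is the average number of individuals with whom one shares an interfering treatment. With their definition applied to the pair $(Y,M)$, one can always take $s+1\le d_{\rm avg}$, and the gap can be of order $N$. Choi (2021) needs no restriction on interference, but estimates contrasts of attributable effects. These do not establish that anyone's own treatment changes her outcome.

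**Example.** Suppose that the type of individual $i$ depends on the others only through whether at least $c_i$ of them are treated, as in a threshold model of herd protection. If at most two individuals share each integer threshold, one switch changes at most four types, so $s=4$ is admissible. Everyone may nevertheless interfere with everyone, giving $d_{\rm avg}=N$. Suppose instead that the only interference comes from one individual whose treatment changes all other types. Then $s=1$ is admissible. Here $\delta_{y,m}(X)$ need not be close to its expectation, which is why we bound the realized value.

The next result treats any contrast chosen in advance. Write $V_{i,z}=(Y_{i,z},M_{i,z})$ and fix $A,B\subseteq\{0,1\}\times\mathcal M$. Define $\hat\theta_{A,B}$ like $\hat\theta_{y,m}$, counting treated individuals observed in $A$ and controls observed in $B$. Put

$$\theta_{A,B}(x)=\frac{\#\{i:V_{i,1}(x)\in A,\ V_{i,0}(x)\in B\}-\#\{i:V_{i,1}(x)\notin A,\ V_{i,0}(x)\notin B\}}{N}.$$

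For $A=\{(y,m)\}$ and $B=\{(1-y,m)\}$ we write $\theta_{y,m}(x)$. This is the contrast (1) computed from the response types at $x$.

**Proposition 3.** *Under the conditions of Theorem 1,*

$$P\big(|\hat\theta_{A,B}-\theta_{A,B}(X)|\ge t\big)\le2\beta_n(t).$$

**Corollary 4.** *Fix $y$ and $m$. Let $u_m(x)$ be the proportion with $M_{i,1}(x)=M_{i,0}(x)=m$, and let $\hat\rho_m=2\#\{i:M_i(X)=m\}/N-1$. Under the conditions of Theorem 1, with probability at least $1-4\beta_n(t)$, the inequality $\hat\theta_{y,m}\ge t$ implies that $u_m(X)>0$ and that the standardized effect satisfies*

$$\frac{\delta_{y,m}(X)}{u_m(X)}\ge\frac{\hat\theta_{y,m}-t}{\hat\rho_m+t}.$$

The proofs build on several earlier ideas. Pairing $X$ with $X^j$ is the exchangeable pairs method of Chatterjee (2007), whose Theorem 1.5 yields Proposition 3 with the weaker bound $2e^{-nt^2/2}$. The ratio $N/(s+1)$ and the parity blocks used below occur in work on predicting a bit from $s$ queried bits (Paturi et al., 1999; Meir and Wigderson, 2019; Smal and Talebanfard, 2018). The third moment comparison and the constant $2e^3/9$ come from Eaton (1974) and Pinelis (1994), for independent signs. Factors missing from exponential bounds were recovered by Talagrand (1995) for independent sums and by Bentkus (2004) for martingales. What we add is a binomial comparison that uses only the count of pivotal pairs and holds for the maximum over all mediator values.

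### 2.3 Sharpness

Let $\mathcal P_0$ consist of the populations of size $N$ and pivotal degree at most $s$ in which $\pi_{y,m}(x)=0$ for all $y,m,x$. For $0<\varepsilon\le1$, let $\mathcal P_\varepsilon$ consist of the populations of size $N$ and pivotal degree at most $s$ in which some $(y,m)$ has $\theta_{y,m}(x)\ge\varepsilon$ for all $x$. A *design* is any law for $X$. A test, possibly randomized, has level $\alpha$ if it rejects with probability at most $\alpha$ throughout $\mathcal P_0$. Let $J_l$ denote a binomial variable with $l$ trials and success probability $1/2$.

**Theorem 5.** *Let $s+1$ be an integer dividing $N$.*

*(i) Under fair coins, some population in $\mathcal P_0$ gives equality in (2) for every $\lambda$. If $0<t\le1$ and $n(1-t)/2$ is an integer, then*

$$\tfrac14\,b_n(t)\le\sup P(\Gamma\ge t)\le22\,b_n(t).$$

*The supremum may be taken over $\mathcal P_0$ or over all populations of size $N$ and pivotal degree at most $s$.*

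*(ii) Let $d=\lceil n\varepsilon\rceil$. For every design and every test of level $\alpha$, the least power over $\mathcal P_\varepsilon$ is at most $(\alpha e^{d^2/n})^{1/2}$. If $\alpha\le P(J_n\ge r)$ for some $r\in\{0,\dots,n\}$, it is also at most $P(d+J_{n-d}\ge r)$.*

**Corollary 6.** *Consider a sequence of trials in which $s+1$ is an integer dividing $N$.*

*(i) There exist designs and tests whose error probabilities tend to zero uniformly over $\mathcal P_0$ and $\mathcal P_\varepsilon$ if and only if $N\varepsilon^2/(s+1)\to\infty$.*

*(ii) If $\varepsilon\in(0,1)$ is fixed and $n\to\infty$, the smallest level compatible with power at least $1/2$ throughout $\mathcal P_\varepsilon$ is $\exp\{-nI(\varepsilon)+o(n)\}$.*

*Both are achieved by using fair coins and rejecting for large $\max_{y,m}\hat\theta_{y,m}$.*

Some restriction on interference is therefore unavoidable. When $s=N-1$, no test of level $\alpha$ can guarantee power above $\sqrt{e\alpha}$, whatever the size of the trial. On the other hand, a fixed violation remains detectable whenever $s=o(N)$.

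## 3 Monotonicity assumptions and sensitivity analysis

### 3.1 Positive monotonicity of own treatment on the mediator

A monotone mediator allows less stringent contrasts, as in Theorem 5 of Zaidi and VanderWeele (2019). We need monotonicity only in the individual's own treatment. Spillovers may have either sign.

**Corollary 7.** *In addition to the conditions of Theorem 1, let $\mathcal M=\{0,1\}$ and $M_{i,1}(x)\ge M_{i,0}(x)$ for all $i$ and $x$. Fix $y$ and $m$. If $m=0$, take $A=\{(y,0)\}$ and $B=A^c$. If $m=1$, take $B=\{(1-y,1)\}$ and $A=B^c$. Then $\delta_{y,m}(X)>\hat\theta_{A,B}-t$ with probability at least $1-2\beta_n(t)$.*

### 3.2 Sensitivity analysis for interference

The value of $s$ must come from subject matter knowledge, so it is natural to report conclusions over a range of values. Since $(4e^3/9)\bar\Phi(2.54)<0.05$, Theorem 1 gives, with probability at least $0.95$,

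$$\delta_{y,m}(X)>\hat\theta_{y,m}-2.54\sqrt{\frac{s+1}{N}}\qquad\text{for all }y,m. \tag{4}$$

This holds for every $N$ and $s$. The population in Theorem 5(i) and the central limit theorem show that $2.54$ cannot be replaced by a number below the normal quantile $1.959\ldots$. A positive estimate remains significant as long as $s+1\le N\hat\theta_{y,m}^2/2.54^2$.

## 4 Pleiotropic Effects

Let a second binary outcome $Y'$ take the place of $M$, including in the definition of pivotal degree. Following Zaidi and VanderWeele (2019), treatment is pleiotropic for an individual if it changes both outcomes.

**Corollary 8.** *Under the conditions of Theorem 1, fix $y,y'\in\{0,1\}$, and take $A=\{(y,y')\}$ and $B=\{(1-y,1-y')\}$. With probability at least $1-2\beta_n(t)$, more than $N(\hat\theta_{A,B}-t)$ individuals would have outcomes $(y,y')$ if treated and $(1-y,1-y')$ if untreated, with all other treatments as realized.*

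## 5 Numerical Illustration

Consider a hypothetical trial of 10,000 individuals randomized by fair coins. Suppose that 2,400 treated individuals have $(Y,M)=(1,0)$ and 3,600 controls have $(Y,M)=(0,0)$, so that $\hat\theta_{1,0}=0.2$. Inequality (4) gives the following limits.

| Pivotal degree $s$ | 0 | 8 | 24 | 48 |
|---|---|---|---|---|
| 95% lower limit for $\delta_{1,0}(X)$ | 0.174 | 0.123 | 0.073 | 0.022 |

The limits are valid even if the value $m=0$ was selected after seeing the data, and they remain positive for $s\le60$. At $s=99$, the population of Theorem 5(i), which has no direct effects, produces a maximal contrast of at least $0.2$ with probability $2P(J_{100}\ge60)\approx0.057$.

## 6 Generalizations and Extensions

### 6.1 Unequal Allocation and Complete Randomization

For $0<p<1$, let $w_i=X_i/(2p)+(1-X_i)/\{2(1-p)\}$. Let $g_{i,y,m}$ equal $1$ if $i$ is counted in $R_{y,m}$ and $-1$ otherwise. Redefine $\hat\theta_{y,m}=N^{-1}\sum_iw_ig_{i,y,m}$, and redefine $\Gamma$ accordingly.

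**Proposition 9.** *Let the pivotal degree be at most $s$, let $\kappa=2\min(p,1-p)$, and let $0<\kappa t\le1$. If individuals are treated independently with probability $p$, then $P(\Gamma\ge t)\le2\beta_n(\kappa t)$. If a uniformly chosen set of exactly $Np$ individuals is treated, then $P(\Gamma\ge t)\le2\sqrt{2N}\,\beta_n(\kappa t)$.*

### 6.2 General Outcomes

Dichotomizing an outcome cannot increase the pivotal degree. All results therefore apply to any outcome through a dichotomization fixed in advance, which may depend on the mediator value. For an outcome with $l$ levels, multiplying (3) by $2^{l-1}-1$ covers every dichotomization at every mediator value.

## 7 Conclusion

Individual level direct effects can be detected in a single randomized trial without cross world independence and without knowing who interferes with whom. In the worst case, a pivotal degree of $s$ reduces the sample size from $N$ to $N/(s+1)$, and no design or test avoids this loss. We have not optimized the constants in Theorem 5(i), and we do not claim that Proposition 9 is sharp. The bounds also do not adapt to rare outcomes, for which they may be conservative.

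## Appendix

### A.1 Three Lemmas

Write $k=s+1$, so that $n=N/k$. Let $\eta:\mathbb R\to[0,\infty)$ be convex, let $H$ be an antiderivative of $\eta$, and put

$$\Sigma(v)=H(v+2)+2H(v)+H(v-2),\qquad \Delta(v)=H(v+2)-H(v-2).$$

Call a random variable $S$ *regular* if it is symmetric about zero, $|S|\le n$, and for every such $\eta$ and $H$,

$$E\{SH(S)\}\le nE\eta(S), \tag{5}$$

$$E\{S\Sigma(S)\}\le nE\Delta(S). \tag{6}$$

Mixtures of regular laws are regular.

**Lemma A1.** *If $|u-v|\le2d$, then*

$$|H(v)-H(u)|\le d\{\eta(u)+\eta(v)\},$$

$$|\Sigma(v)-\Sigma(u)|\le\Delta(u)+\Delta(v)+4(d-1)\{\eta(u)+\eta(v)\}.$$

*Proof.* Take $u\le v$. Both $H$ and $\Sigma$ are nondecreasing. The first inequality is the trapezoid bound for a convex integrand.

For the second, put $\chi(z)=\eta(u+z)+\eta(v-z)$ and $\ell=v-u-2$. Then

$$\Sigma(v)-\Sigma(u)-\Delta(u)-\Delta(v)=2\{H(v)+H(v-2)-H(u+2)-H(u)\}=2\int_0^\ell\chi(z)\,dz.$$

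The function $\chi$ is convex and symmetric about $(v-u)/2$. Hence $\chi\le\chi(0)$ on $[0,v-u]$ and $\chi\ge\chi(0)$ on $(-\infty,0]$. For either sign of $\ell$, the oriented integral is therefore at most $\ell\chi(0)\le2(d-1)\chi(0)$. ∎

**Lemma A2.** *Let $N'\le N$ and let $X$ be uniform on $\{0,1\}^{N'}$. Let $L_1,\dots,L_{N'}$ be functions from this cube to any set of labels. Put $c_j(x)=\#\{i:L_i(x^j)\ne L_i(x)\}$, and suppose that for all $i$ and $x$,*

$$L_i(x^i)\ne L_i(x),\qquad \sum_jc_j(x)\le Nk.$$

*For each label $\gamma$ define $g_{i\gamma}=2\cdot\mathbf 1\{L_i=\gamma\}-1$ and $T_\gamma=\sum_ig_{i\gamma}$, and put $Z=k^{-1}\max_\gamma(T_\gamma)_+$. Then $\sigma Z(X)$ is regular, where $\sigma$ is an independent fair sign.*

*Proof.* Clearly $0\le Z\le n$. For a symmetric variable, both sides of (5) and (6) are unchanged when $H(v)$ is replaced by $\{H(v)-H(-v)\}/2$, whose derivative is again nonnegative and convex. We may therefore assume that $H$ and $\Sigma$ are odd and that $\eta$ and $\Delta$ are even. It then suffices to prove (5) and (6) with $Z$ in place of $S$.

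Let $K$ be either $H$ or $\Sigma$, so that $K(0)=0$ and $K\ge0$ on $[0,\infty)$. Let $\gamma(x)$ be a label maximizing $T_\gamma(x)$, and put

$$F_j(x)=g_{j\gamma(x)}(x)\,K(Z(x)).$$

Then $\sum_jF_j=kZK(Z)$, including at points where $Z=0$.

Fix $x$ and $j$, and write $z=Z(x)$ and $z'=Z(x^j)$. We claim that, for a suitable sign $\omega$,

$$|z-\omega z'|\le2c_j(x)/k,\qquad F_j(x)+F_j(x^j)\le|K(z)-K(\omega z')|. \tag{7}$$

Suppose first that $z,z'>0$ and $\gamma(x)\ne\gamma(x^j)$. The two majorities have sizes $(N'+kz)/2$ and $(N'+kz')/2$. They share at least $k(z+z')/2$ individuals, all of whom change label. Also $F_j(x)+F_j(x^j)\le K(z)+K(z')$. Thus (7) holds with $\omega=-1$.

In every other case take $\omega=1$. Each $T_\gamma$ changes by at most $2c_j(x)$, which gives the first part of (7). The second part is immediate if $z=0$ or $z'=0$. Otherwise $\gamma(x)=\gamma(x^j)$. Individual $j$ carries this label at no more than one of the two assignments, so at least one of $K(z)$ and $K(z')$ enters with a minus sign. This proves (7).

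Put $d_j=c_j/k$, so that $d_j(x)=d_j(x^j)$ and $\sum_jd_j\le N$. Since $X^j$ has the same law as $X$,

$$kE\{ZK(Z)\}=\tfrac12\sum_jE\{F_j(X)+F_j(X^j)\}.$$

Apply (7) and Lemma A1, using that $\eta$ and $\Delta$ are even. For $K=H$ we obtain

$$kE\{ZH(Z)\}\le E\Big\{\eta(Z)\sum_jd_j\Big\}\le NE\eta(Z).$$

For $K=\Sigma$ we obtain

$$kE\{Z\Sigma(Z)\}\le N'E\Delta(Z)+4(N-N')E\eta(Z)\le NE\Delta(Z).$$

The last step uses $\Delta(v)=\int_{v-2}^{v+2}\eta\ge4\eta(v)$, which follows from convexity. ∎

**Lemma A3.** *Let $S$ be regular and let $0\le W\le E(|S|\mid X)$. Then $E\cosh(\lambda W)\le(\cosh\lambda)^n$ for all $\lambda$, and $P(W\ge nt)\le2\beta_n(t)$ for $0<t\le1$.*

*Proof.* Let $\phi$ be nonnegative and convex. Its even part $\phi_e$ is convex and is nondecreasing on $[0,\infty)$, and $\phi_e\ge\phi/2$. Jensen's and Markov's inequalities give, when $\phi(nt)>0$,

$$E\phi_e(W)\le E\phi(S),\qquad P(W\ge nt)\le\frac{2E\phi(S)}{\phi(nt)}. \tag{8}$$

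We obtain the three terms of $\beta_n(t)$ in turn.

*The exponential bound.* For $\lambda\ge0$, take $H(v)=e^{\lambda v}$ in (6). This gives $E(Se^{\lambda S})\le n\tanh(\lambda)Ee^{\lambda S}$. Integrating the logarithmic derivative yields

$$Ee^{\lambda S}\le(\cosh\lambda)^n. \tag{9}$$

With (8), this proves the first assertion. It also gives the first term of $\beta_n(t)$, because $\inf_{\lambda\ge0}e^{-\lambda nt}(\cosh\lambda)^n=e^{-nI(t)}$. For $t<1$ the infimum is attained at $\tanh\lambda=t$.

*The normal bound.* Put $U=S/\sqrt n$ and $G(b)=E(U-b)_+^3$. Let $G_0$ be the same function for a standard normal variable. Both are twice continuously differentiable. By (5), $EU^2\le1$ and $E\{U(U-b)_+^2\}\le2E(U-b)_+$. The latter inequality reads

$$G''(b)+bG'(b)-3G(b)\ge0,$$

and Gaussian integration by parts gives equality for $G_0$.

For $b\ge\sqrt n$ we have $G(b)=0\le G_0(b)$. For $b\le-\sqrt n$, symmetry gives

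$$G(b)=-3bEU^2-b^3\le-3b-b^3\le G_0(b).$$

If $D=G-G_0$ were positive anywhere, it would therefore attain a positive maximum. At that point $D''+bD'-3D<0$, a contradiction. Hence $G\le G_0$.

Put $z=t\sqrt n$ and $\rho=-\bar\Phi'(z)/\bar\Phi(z)$. Log-concavity gives $\bar\Phi(w)\le\bar\Phi(z)e^{-\rho(w-z)}$ for all $w$. With $b=z-3/\rho$,

$$G_0(b)=\int_b^\infty3(w-b)^2\bar\Phi(w)\,dw\le6\rho^{-3}e^3\bar\Phi(z)=\frac{2e^3}{9}(z-b)^3\bar\Phi(z).$$

Now apply (8) with $\phi(v)=(v/\sqrt n-b)_+^3$.

*The binomial bound.* Put $\nu=t\sqrt{n(1-t)}$. If $\nu\le10$, the exponential bound suffices. Assume $\nu>10$, so that $t<1$, and set

$$Q=\frac{n-S}{2},\quad a=\frac{n(1-t)}2,\quad u=\frac a{n-a}=e^{-\mu},\quad h=\frac2\mu,\quad b=a+h.$$

Then $\tanh(\mu/2)=t$, $h\le1/t$, and $\sqrt a=\nu/(t\sqrt2)>7/t$. Define

$$\psi(z)=z_+^2+(z-1)_+^2,\qquad \Lambda(c)=E\psi(c-Q).$$

Taking $H(v)=\{c-(n-v)/2\}_+^2$ in (6) and rearranging gives

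$$E\{(n-Q)\psi(c-Q)\}\le E\{Q\psi(c+1-Q)\}.$$

The left integrand vanishes unless $Q<c$, and the right unless $Q<c+1$. Therefore

$$(n-c)\Lambda(c)\le(c+1)\Lambda(c+1).$$

Iterate this inequality and use $n-a\ge a$. For integers $0\le l\le\sqrt a-h$,

$$u^l\Lambda(b+l)\ge\Lambda(b)\prod_{r=0}^{l-1}\frac{1-(h+r)/(n-a)}{1+(h+r+1)/a}\ge\Lambda(b)\Big\{1-\frac{(l+h)^2}{a}\Big\}.$$

Here the $r$th factor is at least $1-(2h+2r+1)/a$, and these deficits sum to at most $(l+h)^2/a\le1$. Summing over $l$ and comparing with an integral,

$$\sum_{l\ge0}u^l\Lambda(b+l)\ge\Lambda(b)\Big(\frac23\sqrt a-h\Big)\ge\frac{\Lambda(b)}t\Big(\frac{\sqrt2}3\nu-1\Big). \tag{10}$$

We next bound the same sum from above. The sum of a nonnegative unimodal function over a translate of $\mathbb Z$ is at most its integral plus its maximum. The function $z_+^2e^{-\mu z}$ has integral $h^3/4$ and maximum $h^2e^{-2}$. Thus, for every real $z$,

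$$\sum_{l\in\mathbb Z}u^{z+l}\psi(z+l)\le(1+u)h^2(h/4+e^{-2}).$$

Take $z=b-Q$. By (9), $Eu^{Q-b}=e^2Ee^{\mu(S-nt)/2}\le e^2e^{-nI(t)}$. Since $1+u=2/(1+t)$ and $e^2/4<1.85$,

$$\sum_{l\ge0}u^l\Lambda(b+l)\le(1+u)h^2\Big(1+\frac{e^2h}4\Big)e^{-nI(t)}\le\frac{3.7\,h^2}{t}e^{-nI(t)}. \tag{11}$$

For $\nu>10$, (10) and (11) give

$$\frac{\Lambda(b)}{h^2}\le\frac{3.7\,e^{-nI(t)}}{\sqrt2\,\nu/3-1}\le\frac{11\,e^{-nI(t)}}{1+\nu}.$$

Finally, apply (8) with $\phi(v)=\psi\{b-(n-v)/2\}$. For this function $E\phi(S)=\Lambda(b)$ and $\phi(nt)=\psi(h)\ge h^2$. ∎

### A.2 Proofs of Theorems

We use the standard estimate (Ash, 1965, Lemma 4.7.1) that, for integers $0<a<l$,

$$\binom la\Big(\frac al\Big)^a\Big(1-\frac al\Big)^{l-a}\ge\{8a(1-a/l)\}^{-1/2}. \tag{12}$$

*Proof of Theorem 1.* Give individual $i$ the label $(Y_i(x),M_i(x))$ if $x_i=1$ and the label $(1-Y_i(x),M_i(x))$ if $x_i=0$. In the notation of Lemma A2, $N\hat\theta_\gamma=T_\gamma(X)$ for $\gamma=(y,m)$. Switching $x_i$ leaves the label of $i$ unchanged exactly when her type has the form $(y,1-y,m,m)$.

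For $z\in\{0,1\}$, construct a modified population, marked by a superscript $(z)$. Whenever $\tau_i(x)$ has this form, replace both of its outcomes by $Y_{i,z}(x)$. Leave all other types unchanged. In the modified population, switching $x_i$ always changes the label of $i$. That label is a function of $x_i$ and the original type $\tau_i(x)$, so switching $x_j$ for $j\ne i$ changes it only if $(j,i)$ is pivotal. Hence $\sum_jc_j\le N+Ns=Nk$, and Lemma A2 applies.

For $\gamma=(y,m)$ and every $i$,

$$g_{i\gamma}-\mathbf 1\{\tau_i=(y,1-y,m,m)\}+\mathbf 1\{\tau_i=(1-y,y,m,m)\}=\tfrac12\big(g^{(0)}_{i\gamma}+g^{(1)}_{i\gamma}\big).$$

Indeed, for the two displayed types the modified labels are $(y,m)$ and $(1-y,m)$ in some order, and both sides vanish. For every other type, $g_{i\gamma}=g^{(0)}_{i\gamma}=g^{(1)}_{i\gamma}$. Summing over $i$ gives

$$N\{\hat\theta_\gamma-\delta_\gamma(X)\}=\tfrac12\big(T^{(0)}_\gamma+T^{(1)}_\gamma\big).$$

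Since $g^{(z)}_{i\gamma}(x)+g^{(z)}_{i\gamma}(x^i)\le0$, the right side has nonpositive expectation. This proves the first assertion. The identity also gives

$$n\Gamma\le\tfrac12\big(Z^{(0)}+Z^{(1)}\big)\le n.$$

Let $\iota$ be an independent fair bit and put $S=\sigma Z^{(\iota)}$. Then $S$ is regular and $n\Gamma\le E(|S|\mid X)$. Lemma A3 gives (2) and (3). ∎

*Proof of Corollary 2.* On the event $\Gamma<t$, we have $\pi_{y,m}(X)\ge\delta_{y,m}(X)>\hat\theta_{y,m}-t$ for all $y$ and $m$. An individual of type $(y,1-y,m,m)$ has mediator $m$ under both treatments. By composition, her outcome under treatment $z$, with the mediator set to either $M_{i,0}$ or $M_{i,1}$, is $Y_{i,z}$. The stated values of the effects follow. ∎

*Proof of Proposition 3.* Put $a_i=\mathbf 1\{V_{i,1}\in A\}$ and $b_i=\mathbf 1\{V_{i,0}\in B\}$, so that $N\theta_{A,B}=\sum_i(a_i+b_i-1)$. Define

$$L^{(1)}_i=(2x_i-1)(2a_i-1),\qquad L^{(0)}_i=(2x_i-1)(1-2b_i).$$

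Both families of labels satisfy the conditions of Lemma A2, with $Z^{(z)}=|\sum_iL^{(z)}_i|/k$. Moreover,

$$N\{\hat\theta_{A,B}-\theta_{A,B}(X)\}=\sum_i(2X_i-1)(a_i-b_i)=\tfrac12\sum_i\big(L^{(0)}_i+L^{(1)}_i\big).$$

Apply Lemma A3 with $W=n|\hat\theta_{A,B}-\theta_{A,B}(X)|$ and $S=\sigma Z^{(\iota)}$. ∎

*Proof of Corollary 4.* Let $v_m$ be the proportion for whom neither $M_{i,1}$ nor $M_{i,0}$ equals $m$. By definition, $\theta_{y,m}\le\delta_{y,m}-v_m$. For $A=B=\{0,1\}\times\{m\}$, we have $\hat\theta_{A,B}=\hat\rho_m$ and $\theta_{A,B}=u_m-v_m$. Two applications of Proposition 3 give, with probability at least $1-4\beta_n(t)$,

$$\hat\theta_{y,m}-t<\delta_{y,m}-v_m\le u_m-v_m<\hat\rho_m+t.$$

If the first term is nonnegative, then $u_m>v_m\ge 0$ and

$$\frac{\hat\theta_{y,m}-t}{\hat\rho_m+t}\le\frac{\delta_{y,m}-v_m}{u_m-v_m}\le\frac{\delta_{y,m}}{u_m}.\qquad ∎$$

*Proof of Theorem 5.* Divide $\Omega$ into $n$ blocks of size $k$, and fix a bit $\zeta_g$ for each block $g$. Let every mediator equal a constant $m_0$. For $i$ in block $g$, let $Y_i(x)$ be $\zeta_g$ plus the number of other treated members of the block, modulo two. An individual's own treatment has no effect on her, and exactly $Ns$ pairs are pivotal. The population thus lies in $\mathcal P_0$.

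The indicator $\mathbf 1\{Y_i=X_i\}$ has a common value $C_g$ on block $g$. It equals one exactly when $\zeta_g$ plus the number treated in the block is even.

(i) Under fair coins the $C_g$ are independent fair bits. Hence $n\Gamma$ has the law of $|2J_n-n|$, which gives equality in (2). With $a=n(1-t)/2$, we have $P(\Gamma\ge t)=2P(J_n\le a)$. In view of Theorem 1, it remains to show that $P(J_n\le a)\ge b_n(t)/8$. This is clear for $a=0$.

For $a\ge1$, (12) gives $P(J_n=a)\ge e^{-nI(t)}/\sqrt{8a}$. Put $u=a/(n-a)$. For integers $0\le l\le\sqrt{a/2}$,

$$\frac{P(J_n=a-l)}{P(J_n=a)}=u^l\prod_{r=0}^{l-1}\frac{1-r/a}{1+(r+1)/(n-a)}\ge u^l\Big(1-\frac{l^2}a\Big)\ge\frac{u^l}2.$$

There are $L\ge\sqrt{a/2}$ such integers. Since $u^{-L}\ge1+L(1-u)$ and $1-u\le2t$,

$$\sum_{l<L}u^l\ge\frac1{1/L+1-u}\ge\frac1{\sqrt{2/a}+2t}.$$

Therefore $P(J_n\le a)\ge e^{-nI(t)}/(8+8t\sqrt{2a})=b_n(t)/8$.

(ii) Draw the $\zeta_g$ as fair bits, independently of each other and of $X$. Under any design, $C=(C_1,\dots,C_n)$ is then uniform and independent of $X$. The pair $(X,C)$ determines the data.

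For the alternative, also draw a uniform set $\mathcal A$ of $d$ blocks, and put $Y_i(x)=x_i$ in those blocks. Each resulting population has $\theta_{1,m_0}\equiv d/n$ and so lies in $\mathcal P_\varepsilon$. Again $C$ is independent of $X$. With $|C|=\sum_gC_g$, the likelihood ratio of the two mixtures is

$$\mathcal L=2^d\binom{|C|}{d}\Big/\binom nd.$$

This is nondecreasing in $|C|$. By the Neyman–Pearson lemma, a test of level at most $P(J_n\ge r)$ has average power at most $P(d+J_{n-d}\ge r)$.

Next, let $\mathcal A'$ be an independent copy of $\mathcal A$. It contains any given $j$ blocks with probability at most $(d/n)^j$. Under the null mixture, therefore,

$$E\mathcal L^2=E2^{|\mathcal A\cap\mathcal A'|}\le\sum_j\binom dj\Big(\frac dn\Big)^j\le e^{d^2/n}.$$

By the Cauchy–Schwarz inequality, the average power is at most $(\alpha e^{d^2/n})^{1/2}$. The least power cannot exceed the average power. ∎

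*Proof of Corollary 6.* Use fair coins, and reject when $\max_{y,m}\hat\theta_{y,m}\ge t$, where $0<t<\varepsilon$. By Theorem 1 and Proposition 3, the two error probabilities are at most $2e^{-nI(t)}$ and $2e^{-nI(\varepsilon-t)}$. Taking $t=\varepsilon/2$ proves sufficiency in (i). Letting $n\to\infty$ and then $t\uparrow\varepsilon$ proves the upper bound in (ii).

If $n\varepsilon^2$ is bounded along a subsequence, then so is $d^2/n\le2n\varepsilon^2+2$. Along that subsequence, Theorem 5(ii) shows that a vanishing level forces a vanishing least power. This proves necessity in (i).

For the lower bound in (ii), fix $\varepsilon'\in(\varepsilon,1)$ and put $r=\lceil n(1+\varepsilon')/2\rceil$. By the law of large numbers, $P(d+J_{n-d}\ge r)\to0$. For large $n$, power $1/2$ therefore requires a level above $P(J_n\ge r)=\exp\{-nI(\varepsilon')+o(n)\}$. Now let $\varepsilon'\downarrow\varepsilon$. ∎

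*Proof of Corollaries 7 and 8.* In Corollary 7, monotonicity implies that the first count in $\theta_{A,B}$ consists exactly of the individuals of type $(y,1-y,m,m)$. The second count includes those of type $(1-y,y,m,m)$. Hence $\theta_{A,B}\le\delta_{y,m}$. In Corollary 8, the first count is the number of individuals described, and it is at least $N\theta_{A,B}$. Both results follow from Proposition 3. ∎

*Proof of Proposition 9.* By exchanging the arms, assume $p\le1/2$. Use the modified populations from the proof of Theorem 1, and let $\gamma=(y,m)$. An individual of type $(y,1-y,m,m)$ has $g_{i\gamma}=1$ and $g^{(1)}_{i\gamma}=-g^{(0)}_{i\gamma}=2X_i-1$. For type $(1-y,y,m,m)$ all three signs are reversed. For other types the three values agree. Since $w_i-1=w_i(1-2p)(2X_i-1)$,

$$N\{\hat\theta_\gamma-\delta_\gamma(X)\}=\sum_iw_i\big\{(1-p)g^{(1)}_{i\gamma}+pg^{(0)}_{i\gamma}\big\}. \tag{13}$$

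Generate $X$ in two stages. Include each individual in a set $\Omega'$ independently with probability $2p$. Then assign $\Omega'$ by fair coins and put everyone else in the control arm. This gives $P(i\in\Omega'\mid X)=2pw_i$.

Conditionally on $\Omega'$, the modified labels of its members satisfy the conditions of Lemma A2. Let $Z^{(z)}$ be the resulting variables, and let $\iota$ be an independent bit equal to one with probability $1-p$. Then $S=\sigma Z^{(\iota)}$ is regular. By (13), for every $\gamma$,

$$2pN\{\hat\theta_\gamma-\delta_\gamma(X)\}=E\Big(\sum_{i\in\Omega'}g^{(\iota)}_{i\gamma}\,\Big|\,X\Big)\le kE(|S|\mid X).$$

Lemma A3 with $W=2pn\Gamma$ proves the first claim.

Complete randomization is this design conditioned on $\sum_iX_i=Np$. By (12), that event has probability at least $\{8Np(1-p)\}^{-1/2}\ge(2N)^{-1/2}$, which proves the second claim. ∎
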